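# The Finest Scale of the Local Central Limit Theorem for Network Information Spreading Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the message spreading model of Magner (2022), a node responds to a weighted sum of the messages of a hidden random subset of its $k$ active neighbors. The likelihood is approximated by applying to this sum a local central limit theorem for intervals of fixed length. We determine how short the intervals can be made. Suppose that the weighted messages are independent and bounded, with densities of bounded variation, and that the transmission probabilities are bounded away from $0$ and $1$. We show that, conditionally on the messages, the local limit theorem holds uniformly over all intervals of length at least $\Delta$ if and only if
$$\Delta\gg k^{3/2}\max_{s\ge 2}\frac{e^{-H_s}}{s},$$
where $H_s$ is the Rényi entropy of order $s$ of the hidden subset. The lower bound comes from rare clusters of subset sums, and it exceeds the bound given by the largest atom by a factor of up to order $k$. For additive noise with a bounded, symmetric, unimodal density, the result locates the noise level at which the Gaussian approximation of a node's likelihood stops being uniformly accurate.

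**Keywords:** local central limit theorem, spreading processes, lower bounds, random subset sums, Rényi entropy

## 1. Introduction

An opinion or a genome changes as it travels through a network. Magner (2022) models this by giving a real-valued message to each node reached by an independent cascade. Each of the $k$ active neighbors of a node transmits with some probability, and the node's message is a noisy function of a weighted sum $\rho$ of the transmitted messages. The observer does not see which neighbors transmitted. Given their messages, the law of $\rho$ therefore has $2^k$ atoms. Magner obtains a tractable likelihood by replacing this law with a Gaussian, on the strength of a local central limit theorem (LCLT).

**The resolution of the Gaussian approximation** The likelihood sees the law of $\rho$ through a window whose length is set by the noise. The less noise there is, the shorter the intervals on which the LCLT is needed. A discrete law cannot look Gaussian at every scale, so the method has a limit. Our task is to find it.

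**Challenges inherent in the problem** An atom of mass $Q$ rules out intervals shorter than about $\sqrt k\,Q$. This is not always the true limit, and there are two obstacles to going further.

- The stronger obstruction is a cluster of up to order $k$ atoms, which occurs in an exponentially small fraction of the windows. Detecting it requires moments of order proportional to $k$.
- The $2^k$ atoms are linear functions of only $k$ variables, so they satisfy many linear relations. Even linearly independent atoms are statistically dependent, and their joint density can be very large.

### 1.1. Prior work/State of the art

Magner (2022) relies on the LCLT of Mineka and Silverman (1970), in which the interval length is fixed as $k\to\infty$.

**Random subset sums on the line** Lueker (1998) showed that subset sums of $k$ uniform variables on $[-1,1]$ approximate every target in that interval to within $e^{-ck}$, for some $c>0$; see da Cunha et al. (2022) for a simpler proof. For a single target the correct scale is $\sqrt k\,2^{-k}$ (Karmarkar et al., 1986; Borgs et al., 2001), and the sums near a fixed location are asymptotically Poisson (Borgs et al., 2009). These results treat either one location or the mere existence of a nearby sum. A uniform LCLT must control the probability of all windows at once. We know of no earlier determination of its scale, even when all transmission probabilities equal $1/2$.

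**Random subset sums in finite groups** Erdős and Rényi (1965) and Erdős and Hall (1976) studied when random subset sums cover a finite abelian group, and when they cover it evenly. The work closest to our lower bound is that of Ma and Tang (2026). They find an uncovered element of $\mathbb F_p$ when the mean number of representations is at most $k^{1/2-\epsilon}$, using moments of order below $\sqrt k$. We follow their scheme of truncated inclusion–exclusion followed by a second moment argument. We also use their $3/4$ bound for a single linear relation.

**Sources of other ideas** Counting cube vertices in a random subspace goes back to Odlyzko (1988), and anticoncentration from disjoint bases goes back to Halász (1977). Our upper bound adapts a potential that squares in expectation when a generator is added. Such potentials appear in Guruswami et al. (2002), Li and Wootters (2018) and Jaber et al. (2025).

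### 1.2. Our contributions

Under the assumptions stated in the abstract, we prove a lower bound on the interval length in the LCLT and show that it is attained up to a constant factor. The transmission probabilities may differ from edge to edge. The main tool is a Poisson-type approximation for subset sums on the line, with exponentially small error, in windows holding up to a small multiple of $k$ sums. We also obtain the exact order of the largest gap in Lueker's problem.

### 1.3. Organization of the paper

Section 2 sets up the problem and states the results. Section 3 discusses what remains open, Section 4 lists notation, and Section 5 contains the proofs.

## 2. Main results

### 2.1. Problem statement and notation

Fix a node $v$ with active neighbors $w_1,\dots,w_k$. In the notation of Magner (2022), let $q_j=p_{net}(w_j,v)$ be the transmission probabilities. Let $X_j=|\boldsymbol f^{(w_j)T}\boldsymbol f^{(v)}|\,M_{w_j}$ be the messages weighted by feature inner products.

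**Definition 1 (Law of the transmitted sum)** *Fix $L\ge1$ and $q_0\in(0,1/2)$. We assume throughout that:*

1. *The $X_j$ are independent, $|X_j|\le L$, and $X_j$ has a density $p_j$ whose total variation on $\mathbb R$ is at most $L$. In particular, $p_j\le L$.*
2. *The $q_j$ are deterministic and lie in $[q_0,1-q_0]$.*

*Both $p_j$ and $q_j$ may depend on $k$. For $\iota\in\{0,1\}^k$, put*
$$\rho_\iota=\sum_j\iota_jX_j,\qquad \pi_\iota=\prod_jq_j^{\iota_j}(1-q_j)^{1-\iota_j}.$$
*Let $\nu$ be the random measure with mass $\pi_\iota$ at $\rho_\iota$. Let $\sigma^2$ be its variance, and let $\gamma$ be the Gaussian law, or density, with the same mean and variance.*

**Remark 2** *The measure $\nu$ is the conditional law of Magner's $\rho_{nbrs}(v)$, with independent transmissions as in the proof of Corollary 11 of that paper. Condition on the infection sequence and on all earlier generations of messages. The $M_{w_j}$ are then independent, and their densities are mixtures of the model's noise densities and the uniform density. So the first assumption holds if the noise densities have uniformly bounded variation and the feature weights lie between two positive constants.*

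**Definition 3 (Local error, critical length)** *The error of the LCLT at resolution $\Delta$ is*
$$\mathcal E(\Delta)=\sup_{|I|\ge\Delta}\frac{\sigma}{|I|}\,\bigl|\nu(I)-\gamma(I)\bigr|,$$
*where $I$ ranges over bounded intervals. Let $Q_s=e^{-H_s}=(\sum_\iota\pi_\iota^s)^{1/(s-1)}$ and $Q_\infty=\max_\iota\pi_\iota$. We set*
$$\Psi=\max_{s\in\{2,3,\dots\}}\frac{Q_s}{s},\qquad \Delta_*=k^{3/2}\Psi .$$

We have $2^{-k}\le Q_s\le Q_\infty$ and $Q_{k+1}\ge Q_\infty^{1+1/k}\ge Q_\infty/2$. Hence
$$Q_\infty/(4k)\le\Psi\le Q_\infty\le(1-q_0)^k.\tag{1}$$

The letters $c,C$ denote positive constants that depend only on $L,q_0$ and may change from line to line. We take $k$ large, and "whp" means with probability tending to $1$ as $k\to\infty$.

### 2.2. Main theoretical results

Our first result is the lower bound.

**Theorem 4 (Failure of the LCLT at the critical length)** *Under Definition 1, there are $c,\epsilon_0>0$ such that:*

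*(a) For each fixed $\epsilon\in(0,\epsilon_0]$, whp some interval $J$ of length $\epsilon\Delta_*$ satisfies*
$$\nu(J)\ge\frac{c}{\epsilon\log(1/\epsilon)}\cdot\frac{|J|}{\sigma}.$$

*(b) For each fixed $K\ge1$, whp $\mathcal E(K\Delta_*)\ge c/K$.*

The next result shows that there is no other obstruction.

**Theorem 5 (The LCLT above the critical length)** *Under Definition 1, there is $C$ such that for each fixed $K\ge1$, whp $\mathcal E(K\Delta_*)\le C/\sqrt K$.*

Since $\mathcal E$ is nonincreasing, the two theorems give, for any deterministic sequence $\Delta$,
$$\mathcal E(\Delta)\to0\text{ in probability}\quad\Longleftrightarrow\quad\Delta/\Delta_*\to\infty .$$

**Remark 6 (Examples)** *Suppose that $\ell$ edges have a fixed probability $q\ne1/2$ and the others have probability $1/2$. Then $Q_s=Q_\infty e^{-\Theta(\ell/s)}$, so*
$$\Delta_*\asymp\frac{k}{\ell+1}\cdot\sqrt k\,Q_\infty .$$
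*For $\ell=k$, the largest atom sets the threshold $\sqrt k\max(q,1-q)^k$. For $\ell=0$, the threshold is $k^{3/2}2^{-k}$, which is $k$ times the mean spacing of the central atoms.*

Theorem 4 follows from a statement about the positions of the atoms alone.

**Theorem 7 (Clusters and gaps)** *Let the $X_j$ be as in Definition 1. There are $c,D_0>0$ such that:*

*(a) Let $D\ge D_0$, possibly depending on $k$, and let $\mathcal F\subseteq\{0,1\}^k$ be deterministic with $|\mathcal F|\ge e^{-D}2^k$. Then whp some interval of length $e^{-D}k^{3/2}2^{-k}$ contains $\rho_\iota$ for at least $ck/D$ elements $\iota\in\mathcal F$.*

*(b) Fix $B>0$. Whp, in every interval $[n,n+1]$ with $n\in\mathbb Z$ and $|n-\frac12\sum_jX_j|\le B\sqrt k$, the longest subinterval containing no $\rho_\iota$ has length between $ck^{3/2}2^{-k}$ and $C_Bk^{3/2}2^{-k}$.*

In Lueker's setting, part (b) says that $\log_2(1/\epsilon)+\frac32\log_2\log(1/\epsilon)+O(1)$ variables are necessary and sufficient for accuracy $\epsilon$, at any fixed success probability in $(0,1)$.

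**Consequence for the likelihood** Consider model (4) of Magner (2022), with the fixed noise law at $v$ replaced by additive noise of scale $\tau$:
$$M_v=ab+(1-a)\rho/Z+\tau\zeta,\qquad\rho\sim\nu .$$
Here $a\in[0,1)$ and $b$ are fixed, and $Z\asymp k$ is deterministic. The variable $\zeta$ is independent of the rest and has a fixed bounded, symmetric, unimodal density on $\mathbb R$. The neighbors must still satisfy Definition 1, as they do when their messages are uniform and their weights are of constant order. Let $p$ be the density of $M_v$ given the $X_j$. Let $\hat p$ be the density obtained by replacing $\nu$ with $\gamma$.

**Corollary 8 (Critical noise level)** *In this setting, let $\tau=O(k^{-1/2})$. In probability, $\|p-\hat p\|_\infty/\|\hat p\|_\infty$ tends to $0$ if $k\tau/\Delta_*\to\infty$, and to $\infty$ if $k\tau/\Delta_*\to0$.*

## 3. Conclusions and future work

Under Definition 1, the LCLT for the transmitted sum extends from intervals of fixed length to those of length $\Delta\gg\Delta_*$, and no further. Three questions remain.

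Our error is uniform over the whole line. When the $q_j$ are far from $1/2$, the offending interval can lie in a tail, so a theorem restricted to the center may reach a finer scale. We have also treated only the sum $\rho_{nbrs}(v)$, for which Magner states the LCLT, and not the self-normalized average in that paper's model (1). Finally, we have not determined where between $1/K$ and $1/\sqrt K$ the error $\mathcal E(K\Delta_*)$ lies for given $q_j$.

## 4. Glossary of notation

1. $X_j,p_j,q_j$ – The weighted messages, their densities, and the transmission probabilities.
2. $\beta_j=|2q_j-1|$ – The imbalance of edge $j$.
3. $\rho_\iota,\pi_\iota$ – The position and mass of atom $\iota$ of $\nu$.
4. $\sigma^2,\gamma$ – The variance of $\nu$ and the matching Gaussian.
5. $Q_s,\Psi,\Delta_*,\mathcal E$ – See Definition 3.
6. $\eta$ – An exponentially small scale, much larger than $\Delta_*$, fixed in Lemma 10.
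7. $\psi(y)=e^y-1-y$.

## 5. Proofs

### 5.1. Preliminary estimates

We use three published results.

**(T1)** If $A$ is a $d\times k$ matrix of rank $d$, then $AX$ has density at most $(CL)^d\det(AA^T)^{-1/2}$. This is Theorem 1.1 of Rudelson and Vershynin (2015), after a linear change of variables.

**(T2)** A $k\times d$ matrix of independent uniform signs with $d\le k/2$ has least singular value at least $c\sqrt k$ with probability at least $1-e^{-ck}$ (Litvak et al., 2005).

**(T3)** A convex $1$-Lipschitz function of a uniform $\xi\in\{0,1\}^d$ differs from its median by more than $t$ with probability at most $4e^{-ct^2}$ (Talagrand, 1995). An orthogonal projection $P$ of rank $i$ has $\mathbb E|P\xi|^2\ge i/4$, so $\Pr[|P\xi|^2\le i/16]\le Ce^{-ci}$.

**Lemma 9 (The masses of the atoms)**

*(a) If $0\le\lambda\le1/(11\Psi)$, then $\sum_\iota\psi(\lambda\pi_\iota)\le\lambda^2Q_3\le3\lambda^2\Psi$.*

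*(b) $Q_3\le Q_\infty\exp(-c\sum_j\beta_j)$ and $Q_\infty\le2^{-k}\exp(\sum_j\beta_j)$.*

*(c) If $\Psi=Q_s/s$, then at least $e^{-Cs}2^k$ vectors $\iota$ have $\pi_\iota\ge cQ_s$.*

**Proof** (a) We have $\sum_\iota\pi_\iota^{m+1}\le((m+1)\Psi)^m\le m!\,(e\Psi)^m$, and so $\sum_\iota\pi_\iota e^{2\lambda\pi_\iota}\le2$. Now use $\psi(y)\le y^2e^y/2$ for $y\ge0$, followed by Cauchy–Schwarz.

(b) Write $\log(2^kQ_s)=\sum_jd_j(s)$, where, for real $s\ge2$,
$$d_j(s)=\frac1{s-1}\log\frac{(1+\beta_j)^s+(1-\beta_j)^s}{2}\le\min(s\beta_j^2,1).$$
Let $q_j^{(s)}$ be the probability whose log-odds are $s$ times those of $q_j$. Differentiating gives $d_j'(s)=\mathrm{KL}(q_j^{(s)}\|q_j)/(s-1)^2$. Since $q_j\in[q_0,1-q_0]$, we have $|q_j^{(s)}-q_j|\ge c\min((s-1)\beta_j,1)$. Pinsker's inequality yields
$$d_j'(s)\ge c\min(\beta_j^2,s^{-2}).\tag{2}$$
Integrating over $[3,\infty)$ proves the first claim. The second follows from $d_j(\infty)=\log(1+\beta_j)$.

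(c) Integrating (2) over $[s,2s]$ gives $d_j(2s)-d_j(s)\ge c\,d_j(s)/s$. Maximality of $s$ gives $Q_{2s}\le2Q_s$. Summing over $j$, we obtain $2^kQ_s\le e^{Cs}$.

Let $V=\pi_\iota^s$ with $\iota$ uniform on the cube. Then
$$(\mathbb EV)^{1/s}=Q_s(2^kQ_s)^{-1/s}\ge cQ_s,\qquad\frac{(\mathbb EV)^2}{\mathbb EV^2}=\frac{Q_s^{2s-2}}{2^kQ_{2s}^{2s-1}}\ge e^{-Cs}.$$
The Paley–Zygmund inequality completes the proof. ■

**Lemma 10 (LCLT at a coarse scale)** *Let $\eta=e^{-c'k}$ for a sufficiently small constant $c'>0$. Whp, $\sigma^2\asymp k$ and*
$$\sup_x\bigl|\nu([x,x+\eta))/\eta-\gamma(x)\bigr|\le C/k.$$

**Proof** The density bound gives $\mathbb EX_j^2\ge c$, so $\sigma^2\asymp k$ whp. On this event there is a constant $t_0>0$ such that the characteristic functions satisfy $|\hat\nu(t)-\hat\gamma(t)|\le Ck|t|^3e^{-ckt^2}$ for $|t|\le t_0$ (Petrov, 1975, Chapter V, Lemma 1). The integral of this bound is $O(1/k)$.

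For $|t|>t_0$, the bounds on $p_j$ and its support give $\mathbb E(1-\cos tX_j)\ge c$. Hence
$$\mathbb E|\hat\nu(t)|^2=\prod_j\bigl(1-2q_j(1-q_j)\,\mathbb E(1-\cos tX_j)\bigr)\le e^{-ck}.$$
Let $\chi$ be the triangular density on $[-\eta/k,\eta/k]$, so that $\|\hat\chi\|_1\le Ck/\eta$. For small $c'$, Fourier inversion and Markov's inequality give $\|\nu*\chi-\gamma*\chi\|_\infty\le C/k$ whp. Finally, $\nu([x,x+\eta))$ lies between the $\nu*\chi$ masses of this interval shrunk and enlarged by $\eta/k$ at each end, and $|\gamma'|\le C/k$. ■

We fix such an $\eta$, with $c'\le1/4$ small enough that $k^2\Delta_*\le\eta$. This is possible by (1). The lemma also applies with every $q_j$ replaced by $1/2$.

### 5.2. Joint laws of many subset sums

In the next two lemmas, $A$ is a uniform $d\times k$ matrix of zeros and ones with columns $\xi_1,\dots,\xi_k$. We assume $1\le d\le\alpha_0k$ for a small absolute constant $\alpha_0$, and let $\mathcal R$ be the event that $A$ has rank $d$.

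**Lemma 11 (Cube vertices in a random span)** *On $\mathcal R$, let $Y$ count the vectors of $\{0,1\}^k$ in the row span of $A$. Then $\Pr[\mathcal R,\,Y>d+1]\le e^{-ck}$. Moreover, $Y\le d\,2^{3t+1}$ for a random integer $t\ge0$ satisfying $\Pr[\mathcal R,\,t=h]\le e^{-chk}$ for all $h\ge1$.*

**Proof** On $\mathcal R$ we have $Y=|\mathcal U|$, where
$$\mathcal U=\{u\in\mathbb R^d:u\cdot\xi_j\in\{0,1\}\text{ for all }j\}.$$
A subspace of dimension $m$ projects injectively onto some $m$ coordinates, so it contains at most $2^m$ cube vertices. Thus an $m$-dimensional subspace of $\mathbb R^d$ contains at most $2^m$ elements of $\mathcal U$.

We take a union bound over the $\binom kd$ choices of a basis among the columns. Once those columns are revealed, there are $2^d$ candidates for elements of $\mathcal U$. Each remaining column tests them independently.

A candidate other than $0,e_1,\dots,e_d$ passes a test with probability at most $3/4$. Indeed, if it has two nonzero entries, the corresponding two bits produce at least three different values of $u\cdot\xi$. If it has one nonzero entry, it passes with probability $1/2$. Therefore
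$$\Pr[\mathcal R,\,Y>d+1]\le\tbinom kd2^d(3/4)^{k-d}\le e^{-ck}.$$

Call an $h\times d$ matrix $U$ *split* if it has two nonsingular $h\times h$ submatrices on disjoint column sets $J_1,J_2$. Let $t$ be the largest number of rows of a split matrix with rows in $\mathcal U$, allowing $t=0$.

For a fixed split $U$, write $U\xi=V_1+V_2+V_3$, where $V_1,V_2$ are the contributions of $J_1,J_2$. Let primes denote independent copies. Adding an independent summand cannot increase a collision probability. By Cauchy–Schwarz,
$$\Pr[U\xi=U\xi']\le\sum_y\Pr[V_1-V_1'=y]\Pr[V_2'-V_2=y]\le(3/8)^h.$$
Here we used that each $V_i-V_i'$ is an injective image of $h$ independent variables with masses $\frac14,\frac12,\frac14$. A second use of Cauchy–Schwarz gives $\Pr[U\xi\in\{0,1\}^h]\le(3/4)^{h/2}$. Hence
$$\Pr[\mathcal R,\,t=h]\le\tbinom kd2^{dh}(3/4)^{h(k-d)/2}\le e^{-chk}.$$

It remains to bound $Y$. Take a split $U$ with $t$ rows from $\mathcal U$, and let $u\in\mathcal U$. For $i=1,2$, subtract a combination of the rows of $U$ from $u$ to get a vector $u^{(i)}$ vanishing on $J_i$. Suppose that both vectors have at least two nonzero entries outside $J_1\cup J_2$. Then there are distinct $j_1,j_2\notin J_1\cup J_2$ with $u^{(i)}_{j_i}\ne0$. Appending $u$ to $U$ gives a split matrix on the sets $J_i\cup\{j_i\}$, contradicting maximality.

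It follows that $u\in W+\mathbb Re_j$ for some $j$, where $W$ is spanned by the rows of $U$ and the $e_i$ with $i\in J_1\cup J_2$. So $d$ subspaces of dimension at most $3t+1$ cover $\mathcal U$. ■

**Lemma 12 (Inverse Gram determinant)** $\;\mathbb E[\mathbf 1_{\mathcal R}\,k^d/\det(AA^T)]\le(Ck/d)^{3d}$.

**Proof** We begin with a deterministic claim. Let $G$ be positive definite and put $\Omega=\{\xi\in\{0,1\}^d:\xi^TG^{-1}\xi\le1\}$. If $\Omega$ spans $\mathbb R^d$ and $|\Omega|\ge2^{d-h}$ for an integer $h\ge1$, then
$$\det G\ge d^de^{-Chd}.\tag{3}$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $G$, and let $P_i$ project onto the first $i$ eigenvectors. On $\Omega$ we have $|P_i\xi|^2\le\lambda_i$. By (T3), $\lambda_i\ge i/16$ for $i>m:=\min(d,\lceil Ch\rceil)$. Thus
$$\prod_{i>m}\lambda_i\ge16^{-d}d!/m!\ge d^de^{-Chd}.$$

For the remaining eigenvalues we use integrality. By the pigeonhole principle, every set of $h+1$ coordinates supports a nonzero difference of two elements of $\Omega$. Differences with at most $h+1$ nonzero entries therefore span a subspace of codimension at most $h$. Choose a basis $y_1,\dots,y_d$ of $\mathbb R^d$ consisting of such differences and at most $h$ elements of $\Omega$.

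Put $H=\sum_iy_iy_i^T$. Then $\det H\ge1$, and $H\preceq4dG$ because $y_i^TG^{-1}y_i\le4$. Hadamard's inequality gives
$$\det(I+H)\le\prod_i(1+|y_i|^2)\le(h+2)^d(d+1)^h.$$
The product of the $m$ least eigenvalues of $H$ is at least $\det H/\det(I+H)$. Hence
$$\prod_{i\le m}\lambda_i\ge(4d)^{-m}(h+2)^{-d}(d+1)^{-h}\ge e^{-Chd},$$
which proves (3).

Now put $G_J=\sum_{j\in J}\xi_j\xi_j^T$. On $\mathcal R$, choose $J$ of size $2d$ maximizing $\det G_J$. For $i\notin J$, the Cauchy–Binet formula gives
$$(d+1)\det G_{J\cup\{i\}}=\sum_{j\in J\cup\{i\}}\det G_{(J\cup\{i\})\setminus\{j\}}\le(2d+1)\det G_J.$$
Since $\det G_{J\cup\{i\}}=(1+\xi_i^TG_J^{-1}\xi_i)\det G_J$, the column $\xi_i$ lies in the set $\Omega_J$ defined by $G_J$. The columns indexed by $J$ lie there too, so $\Omega_J$ spans.

Sum over all $J$ and condition on the columns in $J$, with $G_J$ positive definite. Let $h$ be the least positive integer with $|\Omega_J|\ge2^{d-h}$. The other columns all fall in $\Omega_J$ with probability at most $2^{-(h-1)(k-2d)}$. Using $\det(AA^T)\ge\det G_J$ and (3), we get
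$$\mathbb E\frac{\mathbf 1_{\mathcal R}}{\det(AA^T)}\le\binom k{2d}d^{-d}\max_{h\ge1}e^{Chd}2^{-(h-1)(k-2d)}\le\binom k{2d}d^{-d}e^{Cd}.$$
This proves the lemma. ■

Let $T$ be a set of nonzero cube vertices, viewed as the rows of a matrix $A$. Call $T$ *regular* if $|A^Tu|\ge c_0\sqrt k\,|u|$ for all $u$, where $c_0$ is a small absolute constant.

A uniform $A$ as above satisfies this inequality with probability at least $1-e^{-ck}$. To see this, let $\Xi$ have entries $2A_{ij}-1$, so that $2A^Tu=[\Xi^T,\mathbf 1](u,\sum_iu_i)$. Multiply the rows of $[\Xi^T,\mathbf 1]$ by independent signs and apply (T2).

**Proposition 13 (Regular and irregular sets)** *There are $\alpha,c_1>0$ such that the following hold for $N\le\alpha k$.*

*(a) If $T$ is regular of size $1\le d\le N$, then $(\rho_\iota)_{\iota\in T}$ has a density whose supremum and Lipschitz constant are at most $(C/\sqrt k)^d$.*

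*(b) For every integrable $g:\mathbb R\to[0,2]$,*
$$\sum_{T\text{ irregular},\,|T|\le N}\mathbb E\prod_{\iota\in T}g(\rho_\iota)\le e^{-c_1k}\sum_{d\le N}\frac{(C2^k\|g\|_1/\sqrt k)^d}{d!}.$$

**Proof** (a) The supremum bound is (T1). Take $\alpha\le c_0^2/2$. Deleting a column $\xi_j$ then leaves a least singular value of at least $c_0\sqrt{k/2}$. So the density $f_j$ of $\sum_{i\ne j}X_i\xi_i$ is also at most $(C/\sqrt k)^d$.

The density of $AX$ is $f(y)=\int p_j(x)f_j(y-x\xi_j)\,dx$. Bounded variation gives
$$\|f(\cdot+z_j\xi_j)-f\|_\infty\le L|z_j|\,\|f_j\|_\infty.$$
Every $y\in\mathbb R^d$ equals $\sum_jz_j\xi_j$ for some $z$ with $\|z\|_1\le|y|/c_0$. Summing over $j$ gives the Lipschitz bound.

(b) Choose a basis $A\subseteq T$, of size $d$. Since $T$ is irregular, either $A$ is irregular or $Y>d+1$. For uniform $A$, this event $\mathcal B\subseteq\mathcal R$ has probability at most $e^{-ck}$.

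Bound the factors outside $A$ by $2$. For given $A$, the total resulting weight of all sets $T$ is at most
$$\sum_{i\le N}\frac{(2Y)^i}{i!}\le e^d(2Y/d)^N\le(4e)^N8^{tN}.$$
By (T1), the sets of rank $d$ contribute at most
$$\frac{(C2^k\|g\|_1/\sqrt k)^d}{d!}\cdot(4e)^N\,\mathbb E\left[\mathbf 1_{\mathcal B}\,8^{tN}\Bigl(\frac{k^d}{\det(AA^T)}\Bigr)^{1/2}\right].$$
For small $\alpha$, Lemma 11 gives $\mathbb E[\mathbf 1_{\mathcal R}8^{4tN}]\le2$. Apply Hölder's inequality with exponents $4,4,2$, and then Lemma 12. The factor after the dot is at most
$$2(4e)^{\alpha k}(C/\alpha)^{3\alpha k/2}e^{-ck/4}.$$
This is at most $e^{-c_1k}$ once $\alpha$ is small enough. ■

### 5.3. Proof of the cluster and gap theorem, Theorem 7

Fix a deterministic family $\mathcal F$ of nonzero cube vertices and a length $\delta\le\eta$. Let $r(x)$ and $R(x)$ count the $\iota\in\mathcal F$ with $\rho_\iota$ in $[x,x+\delta)$ and $[x,x+\eta)$, respectively. Put $\Lambda(x)=R(x)\delta/\eta$ and
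$$b_m(x)=\binom{R(x)}m(\delta/\eta)^m(1-\delta/\eta)^{R(x)-m}.$$
We show that $r$ behaves like an independent thinning of $R$. This comparison avoids having to compute any joint density.

**Proposition 14 (Thinning)** *There are $\kappa,c_2>0$ with the following property. Let $\delta\le\kappa k^{3/2}2^{-k}$ and $m\ge0$ be deterministic. Then whp, for all $n\in\mathbb Z$,*
$$\left|\int_n^{n+1}\bigl(\mathbf 1\{r(x)=m\}-b_m(x)\bigr)\,dx\right|\le e^{-c_2k}.$$

**Proof** Call the integrand $\Gamma(x)$. Fix $x,y$ with $|x-y|\ge\eta$. Then $\mathbb E\,\Gamma(x)\Gamma(y)$ is the coefficient of $z^mw^m$ in
$$\mathbb E\Bigl[\bigl(z^{r(x)}-(1+(z-1)\delta/\eta)^{R(x)}\bigr)\bigl(w^{r(y)}-(1+(w-1)\delta/\eta)^{R(y)}\bigr)\Bigr].\tag{4}$$

For $|z|=|w|=1$, expression (4) is a sum of two differences of terms $\mathbb E\prod_{\iota\in\mathcal F}(1+g(\rho_\iota))$. On the cell $[x,x+\eta)$, the function $g$ is either $(z-1)\mathbf 1_{[x,x+\delta)}$ or the constant $(z-1)\delta/\eta$. It is defined likewise on $[y,y+\eta)$ and vanishes elsewhere. All four functions satisfy $|1+g|\le1$ and $\|g\|_1\le4\delta$, and they have the same integral over each cell.

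Let $N=\lfloor\alpha k\rfloor$ and order $\mathcal F$. Expand the product, and group the sets of size at least $N$ by their first $N$ elements. Since $|1+g|\le1$,
$$\Bigl|\prod_{\iota\in\mathcal F}(1+g(\rho_\iota))-\sum_{|T|<N}\prod_{\iota\in T}g(\rho_\iota)\Bigr|\le\sum_{|T|=N}\prod_{\iota\in T}|g(\rho_\iota)|.$$
There are at most $2^{kd}/d!$ sets of size $d$. Proposition 13 now gives three estimates.

- Irregular sets contribute at most $e^{-c_1k+C\kappa k}$ in expectation.
- Regular sets of size $N$ contribute at most $(C\kappa k)^N/N!$.
- For regular sets of size $d<N$, the four functions $g^{\otimes d}$ have equal integrals over each product of cells. Such a product has diameter at most $\eta\sqrt k$. By the Lipschitz bound, switching between two choices of $g$ changes the total expectation by at most $2\eta\sqrt k\,e^{C\kappa k}$.

For small $\kappa$, all three are at most $e^{-ck}$. Hence (4) is $O(e^{-ck})$ on the torus, and so is its coefficient. Since $|\Gamma|\le1$,
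$$\mathbb E\Bigl(\int_n^{n+1}\Gamma\Bigr)^2\le2\eta+Ce^{-ck}.$$
The function $\Gamma$ vanishes outside $[-Lk-1,Lk]$. Markov's inequality and a union bound over $O(k)$ values of $n$ finish the proof. ■

Lemma 10 with all $q_j=1/2$ shows that whp
$$\sup_x\Lambda(x)\le C2^k\delta/\sqrt k.\tag{5}$$

**Completing the proof of part (a)** Let $\epsilon_1$ be a small constant and $D_0$ a large one. If $D>\epsilon_1k$, a single element of $\mathcal F$ suffices. Otherwise, remove $0$ from $\mathcal F$ and put
$$\delta=e^{-D}k^{3/2}2^{-k},\qquad m=\lceil\epsilon_1k/D\rceil.$$

By Hoeffding's inequality, at most $2e^{-2D}2^k$ sums are farther than $L\sqrt{Dk}$ from $\frac12\sum_jX_j$. So the integral of $\Lambda$ over some interval of length $3L\sqrt{Dk}$ is at least $\frac12e^{-2D}k^{3/2}$. The points where $\Lambda<e^{-3D}k$ contribute at most $\frac14e^{-2D}k^{3/2}$ to this integral. By (5), $\Lambda\le Ce^{-D}k$ everywhere. The set $\{\Lambda\ge e^{-3D}k\}$ therefore has measure at least $e^{-D}$.

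On that set $R\ge e^{-2D}\eta2^k/\sqrt k\ge m$, so
$$b_m\ge(\Lambda/m)^me^{-2\Lambda}\ge\exp(-6\epsilon_1k-Ce^{-D_0}k).$$
With $\epsilon_1$ small and $D_0$ large, we get $\int b_m\ge e^{-c_2k/2}$ and $\delta\le\kappa k^{3/2}2^{-k}$. Sum Proposition 14 over the $O(k)$ relevant unit intervals. It follows that $r(x)=m$ on a set of positive measure.

**Completing the proof of part (b)** Let $\mathcal F$ consist of all nonzero vertices, and take $m=0$ and $\delta=ck^{3/2}2^{-k}$. For small $c$, (5) gives $b_0\ge e^{-2\Lambda}\ge e^{-c_2k/2}$ everywhere. We may assume $c_2\le1$. In each unit interval, the set $\{r=0\}$ then has measure greater than $2\delta$. So one of these empty windows lies inside the unit interval and avoids $\rho_0=0$. This is the lower bound.

The upper bound follows from Theorem 5 with all $q_j=1/2$, whose proof does not use the present theorem. In the stated range, $\sigma\gamma$ is bounded below by a constant $c_B>0$. Choose $K$ with $C/\sqrt K<c_B$. Every interval of length $K\Delta_*$ in that range then has positive $\nu$ mass. ■

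### 5.4. Proof of the lower bound, Theorem 4

Let $\Psi=Q_s/s$, let $\mathcal F$ be the family from Lemma 9(c), and put $D=s\log(1/\epsilon)$. For $\epsilon\le\epsilon_0$, Theorem 7(a) applies. Since $2^{-k}\le Q_s=s\Psi$, the interval it provides has length at most $s\epsilon^s\Delta_*\le\epsilon\Delta_*$. Enlarge it to an interval $J$ of length $\epsilon\Delta_*$. Then
$$\sigma\nu(J)\ge c\sqrt k\cdot\frac kD\cdot Q_s=\frac{c\Delta_*}{\log(1/\epsilon)}.$$
This proves (a).

For (b), note that $\sigma\gamma(J)\le\epsilon\Delta_*$. Fixing $\epsilon$ small gives $\sigma(\nu(J)-\gamma(J))\ge c\Delta_*$. Let $I$ be an interval of length $K\Delta_*$ adjacent to $J$. One of $I$ and $I\cup J$ has at least half of this discrepancy in absolute value. Both have length between $K\Delta_*$ and $2K\Delta_*$, so $\mathcal E(K\Delta_*)\ge c/K$. ■

### 5.5. Proof of the upper bound, Theorem 5

Add to each $X_j$ an independent uniform variable on $[0,k^{-2}]$. This changes the joint law by $O(1/k)$ in total variation. After increasing $L$, we may therefore assume that each $p_j$ is $Lk^2$-Lipschitz. We also order the edges so that $\beta_1\ge\dots\ge\beta_k$.

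Fix an integer $i\ge1$ and set
$$\delta=i\Delta_*,\qquad\lambda=\frac1{50\sqrt i\,\Psi},\qquad\varphi=\mathbf 1_{(-\delta,0]}-\frac\delta\eta\mathbf 1_{(-\eta,0]}.$$
Then $\delta\lambda^2\Psi\le k^{3/2}$ and $\lambda\delta\le k^2$. Also $|\varphi|\le1$, $\int\varphi=0$ and $\|\varphi\|_1\le2\delta$. By convexity, $\int\psi(z|\varphi|)\le2\delta\psi(z)$ for $z\ge0$.

Define $F_0=\varphi$ and $F_j=(1-q_j)F_{j-1}+q_jF_{j-1}(\cdot-X_j)$. Then
$$F_k(x)=\nu([x,x+\delta))-\frac\delta\eta\,\nu([x,x+\eta)).\tag{6}$$
We control this function through the nonnegative potential
$$\Phi(f)=\log\Bigl(1+L\int\psi(f(x))\,dx\Bigr).$$

**Lemma 15 (Adding one neighbor)** *If $|\theta|\delta\le k^2$, then*
$$\mathbb E\bigl[e^{\Phi(\theta F_j)}\mid X_1,\dots,X_{j-1}\bigr]\le\exp\bigl(\Phi(\theta(1-q_j)F_{j-1})+\Phi(\theta q_jF_{j-1})+|\theta|\delta\sqrt\eta\bigr).\tag{7}$$
*Consequently, with $\pi_\iota$ formed from the first $j$ edges,*
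$$\mathbb E\,\Phi(\theta F_j)\le1+2L\delta\sum_{\iota\in\{0,1\}^j}\psi(|\theta|\pi_\iota).\tag{8}$$

**Proof** Put $f=\theta(1-q_j)F_{j-1}$ and $g=\theta q_jF_{j-1}$, and let $A_f=\int\psi(f)$ and $A_g=\int\psi(g)$. The function $F_{j-1}$ is a convex combination of translates of $\varphi$. Convolving $f$ or $g$ with $p_j$, or with its reflection, therefore gives a function bounded by $\varepsilon=2Lk^2|\theta|\delta\eta$.

We have the identity
$$\psi(y+z)=\psi(y)+\psi(z)+(y+\psi(y))(z+\psi(z)).$$
Since $p_j\le L$ and $\|f\|_1\le2k^2$, averaging over $X_j$ gives
$$\mathbb E_{X_j}\int\psi(\theta F_j)\le A_f+A_g+LA_fA_g+\varepsilon(A_f+A_g+2k^2).$$
The left side of (7) is thus at most $(1+LA_f)(1+LA_g)(1+\varepsilon+2Lk^2\varepsilon)$. This proves (7), because $\eta$ is exponentially small.

For (8), apply Jensen's inequality and iterate. The errors at each level sum to $|\theta|\delta\sqrt\eta$. At the last level, $\Phi(z\varphi)\le2L\delta\psi(|z|)$. ■

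Bound (8) ignores the spread of the atoms over a range of length $\sqrt k$, and so it loses a factor $\sqrt k$. The next lemma recovers this factor in the cases where it matters.

**Lemma 16** *Whp $\Phi(\pm\lambda F_k)\le Ck$, with $C$ independent of $i$.*

**Proof** Suppose first that $Q_3\le\Psi/k$. Then (8) and Lemma 9(a) give $\mathbb E\,\Phi(\pm\lambda F_k)\le C\sqrt k$, and Markov's inequality applies.

Now suppose that $Q_3>\Psi/k$. By (1) and Lemma 9(b),
$$\sum_j\beta_j\le C\log k,\qquad2^k\delta\le k^C.$$
Set aside the last $\ell=\lfloor\frac34\log_2k\rfloor$ edges. Their imbalances sum to $o(1)$, so each transmission pattern on them has probability at most $2^{1-\ell}$. Use primes for quantities formed from the first $k-\ell$ edges. Since $Q_s$ is multiplicative over edges, $\Psi'\le2^\ell\Psi$.

Put $\lambda'=2^{1-\ell}\lambda$, $f=\lambda'F_{k-\ell}$ and $z_\iota=\lambda'\pi'_\iota$. Then
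$$2\lambda'\le\frac1{11\Psi'},\qquad z_\iota\le k,\qquad\delta\lambda'^2\Psi'\le4k^{3/2}2^{-\ell}.\tag{9}$$
The function $f$ vanishes outside $I_0=[-Lk-1,Lk]$. We claim that whp
$$\int_{I_0}\cosh f\le\exp(Ck2^{-\ell}).\tag{10}$$

Let $N=\lceil k^{0.9}\rceil$. By (8), (9) and Lemma 9(a), $\mathbb E\,\Phi(\pm2f)\le Ck^{3/4}$. So whp $\Phi(\pm2f)\le k^{0.8}$. Where $|f|>N/10$, we have $\cosh f\le2e^{-N/10}\psi(2|f|)$, so this region contributes $o(1)$ to (10). The rest of $(-\eta,0]$ contributes at most $\eta e^{N/10}=o(1)$. At all other points, $\cosh f\le1+P(f)$, where $P\ge0$ is the Taylor polynomial of $\cosh$ of order $N$.

Fix $x\notin(-\eta,0]$, so that $\iota=0$ contributes nothing to $f(x)$. Expanding $P(f(x))$ gives a sum of terms
$$\prod_{\iota\in T}\frac{(z_\iota\varphi(x-\rho_\iota))^{m_\iota}}{m_\iota!},\qquad m_\iota\ge1,\quad\sum_{\iota\in T}m_\iota\le N.$$
Each $T$ has at most $2^N$ exponent vectors, each with coefficient at most $k^N$. Both $(2k)^N$ and $\sum_{d\le N}(C2^k\delta)^d$ are $e^{o(k)}$. Apply Proposition 13 to the first $k-\ell$ variables.

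- Irregular sets contribute at most $e^{-c_1k+o(k)}$ in expectation, since $|\varphi|^{m_\iota}\le|\varphi|$.
- For a regular set with some $m_\iota=1$, integrate over that coordinate first. Since $\int\varphi=0$, the Lipschitz bound gains a factor $\eta$. These terms contribute at most $\eta e^{o(k)}$.
- The terms with $T$ regular and all $m_\iota\ge2$ contribute at most
$$\prod_\iota\Bigl(1+\frac{C\delta}{\sqrt k}\psi(z_\iota)\Bigr)\le\exp(Ck2^{-\ell}),$$
by Lemma 9(a) and (9).

Integrate over $I_0$ and use Markov's inequality. Since $k2^{-\ell}\ge k^{1/4}$, polynomial factors can be absorbed into the exponent. This proves (10).

By (10), $\Phi(\theta F_{k-\ell})\le Ck2^{-\ell}$ for all $|\theta|\le\lambda'$. Now restore the last $\ell$ edges. Starting from $\Phi(\pm\lambda F_k)$, inequality (7) generates a binary tree with $2^\ell$ leaves, each of the form just bounded. By Markov's inequality, an internal node exceeds the sum of its children by more than $\log k$ with probability at most $2/k$. Since $2^\ell\le k^{3/4}$, whp this happens nowhere. Then
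$$\Phi(\pm\lambda F_k)\le Ck+2^\ell\log k\le C'k.\qquad■$$

**Completing the upper bound proof** By Lemma 16, for a large constant $C$, the set where $|F_k|>Ck/\lambda$ has measure at most $4^{-k}=o(\Delta_*)$. Whp this holds for every integer $i\le2K+2$. Some translate of the grid $\Delta_*\mathbb Z$ therefore avoids all of these sets.

By (6) and Lemma 10, every grid interval $I$ of length $i\Delta_*$ with $i\le2K+2$ satisfies
$$\sigma|\nu(I)-\gamma(I)|\le C\sqrt k\,(k/\lambda+\delta/k)\le C\sqrt i\,\Delta_*.$$
Now let $K\Delta_*\le|I|\le2K\Delta_*$. Then $I$ lies between two grid intervals, the inner one possibly empty, whose lengths are within $2\Delta_*$ of $|I|$. Since $\sigma\gamma\le1$, we obtain $\sigma|\nu(I)-\gamma(I)|\le C|I|/\sqrt K$. Any longer interval can be partitioned into intervals of this kind. ■

### 5.6. Proof of the likelihood corollary, Corollary 8

Put $w=\tau Z/(1-a)\asymp k\tau$, and let $\chi_w$ be the density of $w\zeta$. An affine change of variables turns $p$ and $\hat p$ into $\nu*\chi_w$ and $\gamma*\chi_w$. Since $w=O(\sqrt k)$, whp $\|\gamma*\chi_w\|_\infty\asymp1/\sigma$.

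Fix $K$. By Theorem 5, whp every interval $I$ satisfies
$$\frac\sigma{|I|}|\nu(I)-\gamma(I)|\le\frac C{\sqrt K}+\frac{CK\Delta_*}{|I|}.$$
For short $I$, this follows by enclosing $I$ in an interval of length $K\Delta_*$. By unimodality, $\chi_w$ is a mixture of uniform densities on centered intervals of length $wV$, where $\mathbb E[1/V]=\|\chi_1\|_\infty$. Averaging gives
$$\sigma\|\nu*\chi_w-\gamma*\chi_w\|_\infty\le C/\sqrt K+CK\|\chi_1\|_\infty\Delta_*/w.$$
Since $K$ is arbitrary, the first claim follows.

Now suppose that $w=o(\Delta_*)$, and take $J$ from Theorem 4(a). For large $k$, the concentric interval of length $3|J|$ has $\nu*\chi_w$ mass at least $\nu(J)/2$. So whp
$$\sigma\|\nu*\chi_w\|_\infty\ge\frac{c}{\epsilon\log(1/\epsilon)}.$$
Since $\epsilon$ can be arbitrarily small, the second claim follows. ■
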